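# The Approximation Ratio of the Discrete Team Decision Problem with Unequal Action Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the discrete team decision problem with nonnegative rewards and two decision makers, who have $K$ and $k$ actions, $2\le k\le K$. Cogill and Lall gave an algorithm with approximation ratio $1/k$. Let $\lambda=2\sqrt{k\ln k\ln K/K}$. We give randomized polynomial-time algorithms with ratio $(1+\Omega(\lambda))/k$ for all $k$ and $K$. As $K\to\infty$, uniformly in $k$, their ratio is $(1-o(1))e^{\lambda}/k$ for $\lambda\le1$ and $(1-o(1))e\lambda/k$ for $\lambda\ge1$. Assuming the Unique Games Conjecture, we prove matching NP-hardness results, both for the order of the gain over $1/k$ and for the asymptotic formula.

**Key words.** team theory, approximation algorithms, semidefinite programming, hardness of approximation

**AMS subject classifications.** 93A14, 68Q17, 68W25

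## 1. Introduction

In a team decision problem, several decision makers share one reward, but each must act on a private observation. Their capabilities can be very different. For example, a sensor may have two possible actions while the station it works with has thousands. This paper asks how the sizes of the two action sets determine the quality of the policies that can be computed efficiently.

Team theory began with Marschak [11] and Radner [18]. Tsitsiklis and Athans [20] proved that the discrete problem is NP-hard with two decision makers. Write $K\ge k$ for the sizes of their action sets. For nonnegative rewards, Cogill and Lall [3, Theorem 3.2] obtained the approximation ratio $1/k$, whatever the value of $K$.

The problem is also the bipartite case of the constraint satisfaction problem MAX 2-CSP. Kindler, Kolla, and Trevisan [9] gave a semidefinite programming algorithm for MAX 2-CSP, whose ratio in our setting is $\Omega(\ln K/K)$. The best earlier explicit guarantee that we know for general $k$ and $K$ is therefore
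$$\max\{1/k,\ \Omega(\ln K/K)\}.\tag{1.1}$$
For $k=K$, this has the optimal order under Khot's Unique Games Conjecture (UGC) [7], by the work of Khot, Kindler, Mossel, and O'Donnell [8]. Without the conjecture, Minzer and Zheng [12] proved hardness at ratio $K^{-1+\epsilon}$ for large $k=K$, and Chan [1] proved hardness at ratio $O(\ln k/k)$ for $K=k^2$ with $k$ prime. Raghavendra [19] showed that semidefinite programming is optimal for constraint satisfaction problems under the UGC, but his theorem gives no formula for the ratio.

We show that (1.1) does not have the right order when the action sets are unequal, and we determine what replaces it. Define
$$\lambda=2\sqrt{\frac{k\ln k\,\ln K}{K}},\qquad \Psi(\lambda)=\begin{cases}e^{\lambda},&\lambda\le1,\\ e\lambda,&\lambda\ge1.\end{cases}$$
Throughout, $o(1)$ tends to zero as $K\to\infty$, uniformly over $2\le k\le K$. Our contributions are as follows.

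- We give a randomized polynomial-time algorithm with ratio $(1-o(1))\Psi(\lambda)/k$. Under the UGC, the ratio $(1+o(1))\Psi(\lambda)/k$ is NP-hard to achieve.
- For every pair $2\le k\le K$, we achieve the ratio $(1+c_0\lambda)/k$ in randomized polynomial time, where $c_0>0$ is an absolute constant. Under the UGC, every ratio above $(1+5\lambda)/k$ is NP-hard to achieve.

In particular, under the UGC the ratio of Cogill and Lall is asymptotically optimal exactly when $K/(k\ln^2k)\to\infty$. Table 1.1 gives three examples. A proof of the UGC has recently been announced [16]. We keep it as a stated hypothesis, and the algorithmic results do not use it.

**Table 1.1.** *Approximation ratios as $K\to\infty$. The last column is optimal under the UGC.*

| Action sets | Guarantee (1.1) | This paper |
|---|---|---|
| $k=2$ | $1/2$ | $1/2+\Theta(\sqrt{\ln K/K})$ |
| $K\sim4k\ln^2k$ | $1/k$ | $(e+o(1))/k$ |
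| $K\sim k\ln k$ | $\Theta(1/k)$ | $(2e+o(1))\sqrt{\ln k}/k$ |

Section 2 formulates the problem and proves the hardness results. Section 3 gives an algorithm that improves on $1/k$ for all sizes of the action sets. Section 4 gives a second algorithm, which attains the asymptotic formula.

## 2. Problem formulation and complexity

Decision maker $i$ sees only $y_i$ and responds with an action in $U_i$. The reward depends on both observations and both actions. We write $[n]=\{1,\dots,n\}$.

**Team Decision Problem, TDP$(k,K)$.** *The input consists of finite sets $Y_1,Y_2$ and a reward $c:Y_1\times Y_2\times U_1\times U_2\to\mathbb Q_+$, where $U_1=[K]$ and $U_2=[k]$. The task is to maximize*
$$J(\gamma_1,\gamma_2)=\sum_{y_1,y_2}c(y_1,y_2,\gamma_1(y_1),\gamma_2(y_2))$$
*over decision rules $\gamma_i:Y_i\to U_i$.*

Let $J^*$ be the optimum. A randomized algorithm has ratio $\alpha$ if it outputs ordinary decision rules with $\mathbb EJ(\gamma_1,\gamma_2)\ge\alpha J^*$. NP-hardness excludes such algorithms unless $\mathrm{NP}\subseteq\mathrm{BPP}$, and we use the word "optimal" in this sense. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute. The notation $|\cdot|$ denotes the Euclidean or Frobenius norm. We will often use
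$$k/K\le\lambda\le2\ln K\sqrt{k/K}.\tag{2.1}$$

Our reduction follows the long code method of [8]. In our instances the two actions must agree under a random map $\pi:[K]\to[k]$, which is given to neither decision maker. For a fixed $\pi$, the observations can have correlation close to one. The main step is to show that averaging over $\pi$ makes them behave as if their correlation were at most about $\sqrt{k/K}$.

Choose $\pi$ uniformly among the maps whose fiber sizes $n_b=|\pi^{-1}(b)|$ all equal $\lfloor K/k\rfloor$ or $\lceil K/k\rceil$. For $0<\theta\le\theta_0:=K/(K+k)$, define
$$\mu_\pi^\theta(a,b)=\frac1{kK}+\frac\theta K\Big(\mathbf 1\{\pi(a)=b\}-\frac{n_b}K\Big).$$
Since $n_b\le(K+k-1)/k$, this is a distribution on $[K]\times[k]$ with full support. Both marginals are uniform, and the event $\pi(a)=b$ has probability at least $\theta$.

Put $\rho=\theta\sqrt{k/K}$, and let $M$ be the $k\times K$ matrix
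$$M_{ba}=\rho\big(\mathbf 1\{\pi(a)=b\}-n_b/K\big).$$
For $(x,z)\sim\mu_\pi^\theta$, this is the cross-covariance of the vectors
$$\big(\sqrt k(\mathbf 1\{z=b\}-1/k)\big)_b\quad\text{and}\quad\big(\sqrt K(\mathbf 1\{x=a\}-1/K)\big)_a.\tag{2.2}$$
Their covariance matrices are orthogonal projections, so $M$ has operator norm at most one. Its row and column sums vanish.

Let $X\in\mathbb R^{K\times R}$ and $X'\in\mathbb R^{k\times R}$ be standard Gaussian matrices, independent of each other and of $\pi$. Put $Z=MX+(I-MM^T)^{1/2}X'$, and define
$$V(\theta)=\sup\ \mathbb E\sum_{a\in[K]}f_a(X)\,g_{\pi(a)}(Z).\tag{2.3}$$
The supremum is over $R$ and over Borel maps $f,g$ into the probability simplices on $[K]$ and $[k]$.

We use two external statements. A *unique game* is a bipartite multigraph on $A\cup B$ with a permutation $\sigma_e$ of $[R]$ for each edge. A labeling $\ell:A\cup B\to[R]$ satisfies $e=(v,w)$ if $\sigma_e(\ell(w))=\ell(v)$. The UGC asserts that for each $\epsilon>0$ there is an $R$ for which it is NP-hard to distinguish games with a satisfiable fraction of edges at least $1-\epsilon$ from games with satisfiable fraction at most $\epsilon$.

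The second is the invariance principle of [13], in its vector-valued Lipschitz form [6, section 3]. Let $T_r$ be the operator that independently resamples each coordinate with probability $1-r$. The degree-$d$ influence of a coordinate on a function is the sum of the squared coefficients, in its orthonormal multilinear expansion, of the terms of degree at most $d$ involving that coordinate. It is convex in the function. For a $[0,1]$-valued function, each such influence is at most one, and their sum is at most $d$.

*Invariance principle.* Fix a distribution of full support on $[K]\times[k]$, a Lipschitz function $\Phi$ on $\mathbb R^{K+k}$, $r\in(0,1)$, and $\delta>0$. There are $d$ and $\tau>0$, independent of $R$, with the following property. Suppose that all components of $f:[K]^R\to[0,1]^K$ and $g:[k]^R\to[0,1]^k$ have degree-$d$ influences at most $\tau$. Let the pairs $(x_i,z_i)$ be independent with the given distribution. Then $\mathbb E\Phi(T_rf(x),T_rg(z))$ changes by at most $\delta$ when the variables in the multilinear expansions are replaced by centered Gaussians with the same joint covariance.

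**LEMMA 2.1.** *Assume the UGC. For $0<\theta\le\theta_0$, it is NP-hard to approximate* TDP$(k,K)$ *with any fixed ratio greater than $V(\theta)/\theta$.*

*Proof.* Choose $r<1$ close to one so that $\theta'=r^2\theta$ is rational. Given a unique game, draw $v\in A$ with probability proportional to its degree, and draw two independent edges $e=(v,w)$ and $e'=(v,w')$. Draw $\pi$, and then draw $R$ independent pairs $(x_i,z_i)$ from $\mu_\pi^{\theta'}$. The observations are
$$y_1=(w,x\circ\sigma_e),\qquad y_2=(w',z\circ\sigma_{e'}).$$
Let $c(y_1,y_2,a,b)$ be the probability that these observations occur and that $\pi(a)=b$. For fixed $k,K,R$, this instance can be constructed in polynomial time.

Suppose that $\ell$ satisfies a fraction $1-\epsilon$ of the edges. Then the rules $\gamma_1(w,x)=x_{\ell(w)}$ and $\gamma_2(w,z)=z_{\ell(w)}$ earn at least $(1-2\epsilon)\theta'$.

Now suppose that the satisfiable fraction is at most $\epsilon$, and consider any decision rules. Define
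$$f^v_a(x)=\Pr_{e=(v,w)}[\gamma_1(w,x\circ\sigma_e)=a],$$
and define $g^v_b$ from $\gamma_2$ in the same way. The reward conditional on $v$ is
$$\mathbb E\sum_aT_rf_a^v(x)\,T_rg^v_{\pi(a)}(z),\tag{2.4}$$
where the coordinate pairs now have law $\mu_\pi^\theta$.

For each $\pi$, apply the invariance principle to $\Phi(s,t)=\sum_a\tilde s_a\tilde t_{\pi(a)}$, where the tildes denote Euclidean projection onto the simplices. There are finitely many $\pi$, so one choice of $d,\tau$ serves for all. The Gaussian counterparts of (2.2) are the columns of $Z$ and $X$, each with its average entry subtracted. The multilinear expansions do not depend on $\pi$, because the marginals are uniform. Their projections are therefore admissible in (2.3). Thus (2.4) is at most $V(\theta)+\delta$, unless some component of $f^v$ or $g^v$ has a degree-$d$ influence above $\tau$. Call such a vertex $v$ exceptional.

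Label each exceptional $v$ by such an influential coordinate. For $w\in B$, list the coordinates with degree-$d$ influence at least $\tau/2$ on one of the $K+k$ action indicators of $\gamma_1(w,\cdot)$ and $\gamma_2(w,\cdot)$. The list has at most $2d(K+k)/\tau$ members. Label $w$ by a random member, or arbitrarily if the list is empty.

By convexity, for at least a fraction $\tau/2$ of the edges at an exceptional vertex, the list contains the label that satisfies the edge. Hence $v$ is exceptional with probability at most $4d(K+k)\epsilon/\tau^2$, and
$$J^*\le V(\theta)+\delta+4d(K+k)\epsilon/\tau^2.$$
Taking $1-r$ and $\delta$ small, and then $\epsilon$ small, proves the lemma. ∎

To bound $V(\theta)$, we first show that $M$ typically shrinks any fixed matrix by the factor $\rho$.

**LEMMA 2.2.** *For each $w\in\mathbb R^{K\times R}$ there is a random variable $S_w$, determined by the partition of $[K]$ into fibers of $\pi$, such that*
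$$|Mw|^2\le\rho^2|w|^2(1+|S_w|),\qquad\mathbb ES_w^2\le5/k.$$

*Proof.* Subtracting the average row from each row $w_a$ preserves $Mw$ and does not increase $|w|$. If the result is zero, take $S_w=0$. Otherwise we may assume $\sum_aw_a=0$ and $|w|=1$. Put $W_{aa'}=\langle w_a,w_{a'}\rangle$. Then
$$|Mw|^2=\rho^2(1+S_w),\qquad S_w=\sum_{a\ne a'}W_{aa'}\mathbf 1\{\pi(a)=\pi(a')\}.$$

The matrix $W$ is positive semidefinite, with trace one and zero row sums. Thus $D=\sum_aW_{aa}^2$ and $F=\sum_{a\ne a'}W_{aa'}^2$ satisfy $D+F\le1$. Let $p_2$ and $p_3$ be the probabilities that a given pair or triple lies in one fiber. Let $p_{22}$ be the probability that each of two given disjoint pairs lies in a fiber. We set a probability to zero if $K$ is too small for it to be defined. Then
$$p_3,\ p_{22}\le p_2\le\frac{\lceil K/k\rceil-1}{K-1}\le\frac1k.$$

Since $\sum_{a'\ne a}W_{aa'}=-W_{aa}$, the sum of $W_{aa'}W_{aa''}$ over distinct $a,a',a''$ is $D-F$. Also $(\sum_{a\ne a'}W_{aa'})^2=1$. Grouping the terms of $S_w^2$ by the number of shared indices gives
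$$\mathbb ES_w^2=2p_2F+4p_3(D-F)+p_{22}(1+2F-4D)\le p_2(1+4D+4F)\le5/k.\qquad∎$$

The next lemma is a hypercontractive inequality averaged over $\pi$. Proving hypercontractivity by Itô's formula is an idea of Neveu [15]. We add a term $\kappa$ to the usual function in order to absorb the fluctuation $S_w$.

**LEMMA 2.3.** *Let $f$ and $g$ be scalar Borel functions with $0\le f\le1$, $0\le g\le\delta\le1$, $\mathbb Ef(X)=1/K$, and $\mathbb Eg(Z)=\bar g$. Suppose that $\eta>0$ and $\alpha,\beta\in(0,1)$ satisfy $\alpha\beta\ge(1+\eta)\rho^2$. Then for all $a,b$,*
$$K\,\mathbb E[f(X)g(Z)\mid\pi(a)=b]\le K^\alpha\bar g^{1-\beta}+\kappa(K^\alpha-1),\qquad\kappa=\frac{5\delta^{1-\beta}}{4k\eta(1+\eta)}.$$

*Proof.* Condition throughout on $\pi(a)=b$. The fibers are labeled uniformly at random, so this does not change the law of the partition, and Lemma 2.2 still applies. Define $H(F,G)=F^{1-\alpha}(G^{1-\beta}+\kappa)$. Since $H(f,g)\ge fg+\kappa f$, it suffices to prove
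$$\mathbb EH(f(X),g(Z))\le H(\mathbb Ef,\mathbb Eg).\tag{2.5}$$
We prove this for arbitrary means. By approximation, we may assume that $f$ and $g$ are smooth, have bounded derivatives, and are bounded away from zero.

Let $B_t$ and $\tilde B_t$ be standard Brownian motions in $\mathbb R^{K\times R}$ and $\mathbb R^{k\times R}$, independent of each other and of $\pi$. Given $\pi$, the process $B'_t=MB_t+(I-MM^T)^{1/2}\tilde B_t$ is also a standard Brownian motion. We may take $(X,Z)=(B_1,B_1')$.

Consider the martingales $F_t=\mathbb E[f(B_1)\mid B_t]$ and $G_t=\mathbb E[g(B'_1)\mid\pi,B'_t]$. Write $dF=\langle w,dB\rangle$ and $dG=\langle w',dB'\rangle$. By Itô's formula, twice the drift of $H(F,G)$ is
$$\begin{aligned}&-\alpha(1-\alpha)F^{-1-\alpha}(G^{1-\beta}+\kappa)|w|^2+2(1-\alpha)(1-\beta)F^{-\alpha}G^{-\beta}\langle Mw,w'\rangle\\&\qquad-\beta(1-\beta)F^{1-\alpha}G^{-1-\beta}|w'|^2.\end{aligned}$$
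Maximize over $w'$, and use Lemma 2.2 and the hypothesis on $\alpha\beta$. The expression is at most
$$\alpha(1-\alpha)F^{-1-\alpha}|w|^2\Big[-G^{1-\beta}-\kappa+G^{1-\beta}\frac{1+|S_w|}{1+\eta}\Big].$$
Since $|S_w|\le\eta+S_w^2/(4\eta)$ and $G\le\delta$, the bracket is at most
$$-\kappa+\frac{\delta^{1-\beta}S_w^2}{4\eta(1+\eta)}.$$
Both $F$ and $w$ are functions of $B_t$, which is independent of $\pi$. By Lemma 2.2, the drift therefore has nonpositive expectation given $B_t$. Integrating over $t$ proves (2.5). ∎

**THEOREM 2.4.** *Assume the UGC.*

(a) *For all $2\le k\le K$, it is NP-hard to approximate* TDP$(k,K)$ *with any fixed ratio greater than $(1+5\lambda)/k$.*

(b) *It is NP-hard to approximate* TDP$(k,K)$ *with ratio $(1+o(1))\Psi(\lambda)/k$, for a suitable term $o(1)$.*

*Proof.* The law of $(\pi,X,Z)$ is invariant under relabeling $[K]$ or $[k]$ and permuting the corresponding rows. Averaging $f$ and $g$ separately over these relabelings preserves their value in (2.3). We may therefore assume that $\mathbb Ef_a=1/K$ and $\mathbb Eg_b=1/k$. Since $\pi(a)$ is uniform, any common upper bound on the quantities
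$$kK\,\mathbb E[f_a(X)g_b(Z)\mid\pi(a)=b]\tag{2.6}$$
is an upper bound on $kV(\theta)$.

(a) Take $\theta=\min\{\theta_0,1/(2\lambda)\}$, and put $u=\theta\lambda=2\rho\sqrt{\ln k\ln K}\le1/2$. Apply Lemma 2.3 with
$$\eta=\delta=1,\qquad\alpha=\frac u{\sqrt2\ln K},\qquad\beta=\frac u{\sqrt2\ln k}.$$
It gives
$$kV(\theta)\le e^{\sqrt2u}+\tfrac58(e^{u/\sqrt2}-1)\le1+3u.$$
The last inequality follows by convexity from the cases $u=0$ and $u=1/2$. By (2.1), $1/\theta=\max\{1+k/K,2\lambda\}\le1+2\lambda$. Hence $kV(\theta)/\theta\le1+5\lambda$, and Lemma 2.1 applies.

(b) If $k<K/\ln^3K$, then $\lambda=o(1)$ by (2.1), and (a) suffices. We may thus assume $k\ge K/\ln^3K$. Fix $\epsilon\in(0,1/2)$, and set
$$r=1-\epsilon,\qquad\theta_1=\min\{\theta_0,1/\lambda\},\qquad u=\theta_1\lambda\le\min\{1,\lambda\}.$$
The quantity (2.6) at parameter $r\theta_1$ equals the same quantity at parameter $\theta_1$ with $g_b$ replaced by
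$$h(z)=\mathbb Eg_b\big(rz+\sqrt{1-r^2}\,X'\big).$$

Nelson's inequality [14] states that $\|h\|_2\le\|g_b\|_{1+r^2}$ for the Gaussian measure. Hence $\mathbb Eh^2\le k^{-1-2\nu}$, where $\nu>0$ is defined by $1+2\nu=2/(1+r^2)$. Write $h=h_1+h_2$, with $h_1=\min\{h,k^{-\nu}\}$. Then
$$\mathbb Eh_1\le1/k,\qquad\mathbb Eh_2\le k^\nu\,\mathbb Eh^2\le k^{-1-\nu}.$$

We apply Lemma 2.3 to each part, with $\rho^2=u^2/(4\ln k\ln K)$. For $h_1$, take
$$\delta=k^{-\nu},\qquad\eta=\epsilon,\qquad\alpha=\frac{(1+\epsilon)u}{2\ln K},\qquad\beta=\frac{(1+\epsilon)u}{2\ln k}.$$
Then $k\kappa=o(1)$, so $h_1$ contributes at most $e^{(1+\epsilon)u}+o(1)$ to (2.6). For $h_2$, take
$$\delta=1,\qquad\eta=\sqrt{\ln k},\qquad\alpha=\frac1{\ln K},\qquad\beta=\frac{1+\eta}{\ln k}.$$
Then $\beta=o(1)$, so $h_2$ contributes at most $e\,k^{1-(1+\nu)(1-\beta)}+O(1/\ln k)=o(1)$.

Finally, $1/\theta_1=(1+o(1))\max\{1,\lambda\}$. Indeed, $\theta_1=1/\lambda$ when $\lambda\ge2$, while $\lambda\le2$ forces $k/K=o(1)$ and hence $\theta_0=1-o(1)$. Therefore
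$$\frac{kV(r\theta_1)}{r\theta_1}\le(1+o(1))\frac{e^\epsilon}{1-\epsilon}\,e^{\min\{1,\lambda\}}\max\{1,\lambda\}=(1+o(1))\frac{e^\epsilon}{1-\epsilon}\Psi(\lambda).$$
Since $\epsilon$ is arbitrary, Lemma 2.1 completes the proof. ∎

## 3. An approximation algorithm

We now show that $1/k$ can be improved for every pair $k,K$. Both of our algorithms start from a standard semidefinite relaxation. It has a unit vector $v_0$ and vectors $u_{y_1,a}$ and $v_{y_2,b}$, and it maximizes
$$\sum_{y_1,y_2,a,b}c(y_1,y_2,a,b)\langle u_{y_1,a},v_{y_2,b}\rangle\tag{3.1}$$
subject to the following constraints.

- For each $y_1$, the vectors $u_{y_1,a}$ are pairwise orthogonal and sum to $v_0$.
- For each $y_2$, the vectors $v_{y_2,b}$ are pairwise orthogonal and sum to $v_0$.
- All inner products in (3.1) are nonnegative.

Assigning $v_0$ to the chosen actions and zero to the others shows that the optimum is at least $J^*$. As is customary, we describe the algorithms in exact arithmetic. The errors from solving (3.1) and sampling with polynomially many bits are absorbed in the final constants.

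We suppress $y_1,y_2$ and write
$$p_a=|u_a|^2,\qquad q_b=|v_b|^2,\qquad\mu_{ab}=\langle u_a,v_b\rangle.$$
The constraints make $\mu$ a probability distribution with marginals $p$ and $q$. Let $P_{ab}$ be the probability that an algorithm selects $a$ at $y_1$ and $b$ at $y_2$. Since rewards are nonnegative, the inequalities $P_{ab}\ge\alpha\mu_{ab}$ imply the ratio $\alpha$.

It is convenient to split an action into several *labels*. Selecting a label means taking the corresponding action, so it is enough to prove $P_{ab}\ge\alpha\mu_{ab}$ for labels.

**LEMMA 3.1.** *Let $L\ge1$. The actions at each $y_1$ can be replaced by at most $(1+1/L)K$ labels with $0<p_a\le L/K$, preserving the constraints and the value of* (3.1). *The same holds at each $y_2$, with $k$ and $q_b$ in place of $K$ and $p_a$.*

*Proof.* Discard zero vectors. For each remaining $u_a$, put $n=\lceil Kp_a/L\rceil$. Take orthonormal vectors $e_1,\dots,e_n$ in new dimensions, and let $\bar e$ be their average. The vectors
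$$u_a/n+\sqrt{p_a/n}\,(e_i-\bar e),\qquad i\in[n],$$
are pairwise orthogonal, sum to $u_a$, and have squared norm $p_a/n$. Each has inner product $\mu_{ab}/n$ with $v_b$. The total number of labels is at most $K+K/L$. The argument at $y_2$ is identical. ∎

Drawing $a$ from $p$ and $b$ uniformly gives $P_{ab}=p_a/k\ge\mu_{ab}/k$. Our algorithm nearly preserves these marginals, but correlates the choices through a common Gaussian vector. The first decision maker perturbs the probabilities $p_a$, in the spirit of Håstad [5]. The second selects a largest Gaussian coordinate, as in Frieze and Jerrum [4]. Two simple policies, used with small probability, take care of labels with small $p_a$ or large $q_b$.

Let $\epsilon\in(0,1/5]$ be a sufficiently small absolute constant. Let $m$ be $k/(k-1)$ times the expected maximum of $k$ independent standard Gaussians, so that $m=\Theta(\sqrt{\ln k})$. Set
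$$t=\epsilon\sqrt{\ln K},\qquad\omega=\min\{1,1/\lambda\},\qquad\zeta=\frac{t\omega}{12}\sqrt{\frac kK},\qquad\Lambda=\frac{m\zeta}2.$$
Then
$$\zeta\sqrt{\ln k}=\frac\epsilon{24}\min\{1,\lambda\},\qquad\Lambda=\Theta(\epsilon\min\{1,\lambda\}).\tag{3.2}$$

**ALGORITHM 3.2.**

1. *Solve* (3.1), *and apply Lemma* 3.1 *with $L=1$ to the first decision maker only. Define*
$$w_a=\frac t{\sqrt{24K}}\frac{u_a}{p_a}\,\mathbf 1\Big\{p_a\ge\frac1{24K}\Big\},\qquad w'_b=\omega\sqrt{\frac k6}\,v_b\,\mathbf 1\Big\{q_b\le\frac6k\Big\}.$$
2. *With probability $\Lambda/4$, make all choices independently from the distributions $p$ and $q$, and stop. With probability $\Lambda/8$, make all choices independently and uniformly, and stop. With the remaining probability $1-3\Lambda/8$, draw one standard Gaussian vector $\xi$ and continue.*
3. *At each $y_1$, put $\phi_a=\exp(\langle\xi,w_a\rangle-|w_a|^2/2)-1$ and $\bar\phi=\sum_ap_a\phi_a$. Select $a$ with probability $p_a(1+(\phi_a-\bar\phi)/2)$ if $\bar\phi\le1$, and with probability $p_a$ otherwise.*
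4. *At each $y_2$, select the $b$ maximizing $Z_b=\langle\xi,w'_b\rangle+\sqrt{1-|w'_b|^2}\,\xi'_b$, where the $\xi'_b$ are new independent standard Gaussians.*

Here $|w_a|\le t$ and $|w'_b|\le1$. The probabilities in step 3 sum to one, and they are nonnegative because $\phi_a\ge-1$. By orthogonality, the $\phi_a$ at one observation are independent with mean zero. Likewise, the $Z_b$ at one observation are independent standard Gaussians.

**LEMMA 3.3.** *Let $Z$ be standard Gaussian in $\mathbb R^k$, and let $\|z\|_1\sqrt{\ln k}\le1$. Then*
$$k\Pr[b=\operatorname{argmax}(Z+z)]=1+m\Big(z_b-\frac1k\sum_{b'}z_{b'}\Big)+O(\|z\|_1^2\ln k).$$

*Proof.* Let $E_b$ be the event $b=\operatorname{argmax}Z$, and put $W=\langle z,Z\rangle-|z|^2/2$. By a change of measure, the left side equals $\mathbb E[e^W\mid E_b]$.

Conditioning on $E_b$ does not change the law of a symmetric function of $Z$. Applying this to the maximum and to the sum gives $\mathbb E[Z_b\mid E_b]=m(1-1/k)$, and $\mathbb E[Z_{b'}\mid E_b]=-m/k$ for $b'\ne b$. Thus $\mathbb E[1+W\mid E_b]$ has the stated form.

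With $T=1+\|Z\|_\infty/\sqrt{\ln k}$, the remainder satisfies
$$|e^W-1-W|\le W^2e^{|W|}\le\|z\|_1^2(\ln k)\,T^2e^T.$$
The variable $T$ is symmetric in the coordinates. For $s\ge2$, we have $\Pr[T>1+s]\le2k^{1-s^2/2}\le2^{2-s^2/2}$. Hence $\mathbb E[T^2e^T\mid E_b]=O(1)$. ∎

**THEOREM 3.4.** *There is an absolute constant $c_1>0$ such that, for all $2\le k\le K$, Algorithm* 3.2 *satisfies*
$$\mathbb EJ(\gamma_1,\gamma_2)\ge\frac{1+c_1\min\{1,\lambda\}}k\,J^*.$$

*Proof.* Fix $y_1,y_2$. Call $(a,b)$ active if $p_a\ge1/(24K)$ and $q_b\le6/k$. Put $\nu_{ab}=\mu_{ab}/p_a$ for active pairs and $\nu_{ab}=0$ otherwise, and let $\nu_a=\sum_b\nu_{ab}$. Then
$$\langle w_a,w'_b\rangle=\zeta\nu_{ab},\qquad\nu_a\le1,\qquad\sum_ap_a\nu_{ab}\le q_b.$$

First suppose that steps 3 and 4 are executed. Let $G_b$ indicate that $b$ is selected, and let $Q_{ab}$ be the probability of selecting both $a$ and $b$. Weighting by $1+\phi_a$ shifts $\xi$ by $w_a$, and hence shifts $Z$ by $(\zeta\nu_{ab})_b$. Lemma 3.3 and (3.2) give
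$$k\,\mathbb E[\phi_aG_b]=2\Lambda(\nu_{ab}-\nu_a/k)+O(\Lambda^2).$$
In both cases of step 3, the probability of selecting $a$ is at least
$$p_a\Big(1+\frac{\phi_a-\bar\phi}2-\frac{|\phi_a||\bar\phi|^3}2\Big).$$
By Hölder's inequality,
$$\frac{kQ_{ab}}{p_a}\ge1+\Lambda D_{ab}-O(\Lambda^2)-\frac k2\|\phi_a\|_4\|\bar\phi\|_4^3,\tag{3.3}$$
where, using $\nu_{a'}\ge\nu_{a'b}$ and $k\ge2$,
$$\begin{aligned}D_{ab}&=\nu_{ab}-\frac{\nu_a}k-\sum_{a'}p_{a'}\Big(\nu_{a'b}-\frac{\nu_{a'}}k\Big)\\&\ge\nu_{ab}-\frac1k-\Big(1-\frac1k\Big)q_b\ \ge\ \nu_{ab}-\frac{1+q_b}2.\end{aligned}$$

We next bound the last term of (3.3). With $s=|w_a|^2\le t^2$, Taylor's theorem gives
$$\mathbb E\phi_a^4=e^{6s}-4e^{3s}+6e^s-3\le21t^4e^{6t^2}.$$
Independence and $\sum_ap_a^2\le1/K$ give $\mathbb E\bar\phi^4\le63t^4e^{6t^2}/K^2$. The last term of (3.3) is therefore
$$O\Big(\epsilon^4\frac kK\,K^{6\epsilon^2-1/2}\ln^2K\Big)=O(\epsilon^4k/K)=O(\epsilon^3\Lambda),$$
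by (2.1) and (3.2). Also $\Lambda^2=O(\epsilon\Lambda)$.

Now include the two policies of step 2. They select $(a,b)$ with probabilities $p_aq_b$ and at least $1/(2kK)$, respectively. Thus
$$\frac{kP_{ab}}{p_a}\ge1+\Lambda(B_{ab}-O(\epsilon)),\qquad B_{ab}=\nu_{ab}-\frac{1+q_b}2+\frac{kq_b}4+\frac1{16Kp_a}-\frac38.$$

Put $\chi=\mu_{ab}/p_a\in[0,1]$. If $(a,b)$ is active, then $kq_b/4\ge q_b/2$ gives $B_{ab}\ge1/8-(1-\chi)$. If it is not active, one of $kq_b/4$ and $1/(16Kp_a)$ exceeds $3/2$, so $B_{ab}\ge-1+3/2-3/8=1/8$.

Fix $\epsilon$ so that $\Lambda\le1$ and the term $O(\epsilon)$ is at most $1/16$. In both cases,
$$\frac{kP_{ab}}{p_a}\ge1+\frac\Lambda{16}-\Lambda(1-\chi)\ge\chi\Big(1+\frac\Lambda{16}\Big).$$
Hence $P_{ab}\ge(1+\Lambda/16)\mu_{ab}/k$, and (3.2) proves the theorem. ∎

We have not optimized $c_1$. For particular small action sets, specialized algorithms give better constants. An example is the algorithm of [10] when $k=K=2$.

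## 4. Approximation ratio for large action sets

In this section we attain the bound of Theorem 2.4(b). Each decision maker selects among the labels whose Gaussian projections exceed a threshold. This form of rounding comes from [2, 9].

The algorithm of [9] uses selection probabilities of order $\sqrt{p_a/K}$ and treats the two sides alike. We use the exponents $1-\beta/2$ and $\beta/2$ on the two sides, where
$$\beta=\min\{1,\lambda\}.$$
These interpolate between the square roots of [9] and the policy that draws $a$ from $p$ and $b$ uniformly. Note that $\Psi(\lambda)=(e\lambda/\beta)^\beta$.

Put $L=\ln K$ and $\sigma=L^8/K$.

**ALGORITHM 4.1.** *If $K=2$, $\sigma\ge1/2$, or $k<K/L^3$, run Algorithm* 3.2. *Otherwise, let $\tau>0$ be the point at which the standard Gaussian upper tail equals $\sigma$, and proceed as follows.*

1. *Solve* (3.1), *and apply Lemma* 3.1 *with parameter $L$ to both decision makers. Set*
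$$r_a=\frac{(Kp_a)^{1-\beta/2}}K,\qquad s_b=\frac{(kq_b)^{\beta/2}}k.$$
2. *Draw one standard Gaussian vector $\xi$, and put*
$$F_a=\frac{r_a\mathbf 1\{\langle\xi,u_a\rangle>\tau|u_a|\}}{\sigma(1+2/L)},\qquad G_b=\frac{s_b\mathbf 1\{\langle\xi,v_b\rangle>\tau|v_b|\}}{\sigma(1+2/L)}.$$
3. *At each $y_1$ with $\sum_aF_a\le1$, select $a$ with probability $F_a$, and give any remaining probability to an arbitrary label. If the sum exceeds one, select arbitrarily. Do the same at each $y_2$ with $G_b$. These choices are independent given $\xi$.*

The analysis needs one estimate for correlated Gaussians.

**LEMMA 4.2.** *Let $X,Z$ be jointly Gaussian standard variables with correlation $\varrho\in[0,1]$. If $\tau>0$ and $\sigma=\Pr[X>\tau]$, then*
$$\Pr[X>\tau,\ Z>\tau]\ge\sigma^2\exp\Big(\frac{\tau^2\varrho}{1+\varrho}\Big).$$

*Proof.* Equality holds at $\varrho=0$. By Plackett's identity [17], the derivative of the left side in $\varrho$ is the joint density at $(\tau,\tau)$. Using $e^{-\tau^2/2}/\sqrt{2\pi}\ge\tau\sigma$, this density satisfies
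$$\frac{e^{-\tau^2/(1+\varrho)}}{2\pi\sqrt{1-\varrho^2}}\ge\sigma^2\tau^2\exp\Big(\frac{\tau^2\varrho}{1+\varrho}\Big).$$
The last expression is at least the derivative of the claimed lower bound. The case $\varrho=1$ follows by continuity. ∎

**THEOREM 4.3.** *As $K\to\infty$, uniformly over $2\le k\le K$, Algorithm* 4.1 *satisfies*
$$\mathbb EJ(\gamma_1,\gamma_2)\ge(1-o(1))\frac{\Psi(\lambda)}k\,J^*.$$

*Proof.* If $k<K/L^3$, then $\Psi(\lambda)=1+o(1)$, and Theorem 3.4 suffices. Assume that $k\ge K/L^3$ and that $K$ is large. Since $\tau^2=(2-o(1))\ln K$, (2.1) gives
$$\tau^2\sqrt{k/K}\ge(1-o(1))\lambda.\tag{4.1}$$

We first show that the sums in step 3 rarely exceed one. Lemma 3.1 and the inequality $x^\alpha\le\alpha x+1-\alpha$, valid for $\alpha\in[0,1]$, give
$$\sum_ar_a\le1+1/L,\qquad\sum_bs_b\le1+1/L.$$
Moreover, every $r_a$ and $s_b$ is at most $L/k\le L^4/K$. Thus $(1+2/L)\sum_aF_a$ is a sum of independent variables in $[0,L^{-4}]$, with mean at most $1+1/L$ and variance at most $2L^{-4}$. Bernstein's inequality gives
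$$\Pr\Big[\sum_aF_a>1\Big]\le e^{-L^2/5}=o(\sigma^2).$$
The same bound holds for $\sum_bG_b$.

Fix labels $a,b$, and put $\varrho=\mu_{ab}/\sqrt{p_aq_b}\in[0,1]$. Apply Lemma 4.2 and subtract the two failure probabilities. This gives
$$P_{ab}\ge(1-o(1))\,r_as_b\exp\Big(\frac{\tau^2\varrho}{1+\varrho}\Big).\tag{4.2}$$
We claim that, uniformly in $\varrho$ and $\beta$,
$$\exp\Big(\frac{\tau^2\varrho}{1+\varrho}\Big)\ge(1-o(1))\Big(\frac{e\tau^2\varrho}\beta\Big)^\beta.\tag{4.3}$$
For $\varrho\le1/\tau$, this follows from $e^w\ge(ew/\beta)^\beta$ with $w=\tau^2\varrho/(1+\varrho)$. For $\varrho>1/\tau$, the left side is at least $e^{\tau/2}$ and the right side is at most $e\tau^2$. This proves the claim.

Finally, write $x=Kp_a$, $y=kq_b$, and $z=K\mu_{ab}$. Then $z\le x$ and $\varrho=\sqrt{k/K}\,z/\sqrt{xy}$. Combining (4.1)–(4.3),
$$\begin{aligned}P_{ab}&\ge(1-o(1))\frac{x^{1-\beta/2}y^{\beta/2}}{kK}\Big(\frac{e\lambda z}{\beta\sqrt{xy}}\Big)^\beta\\&=(1-o(1))\frac{\Psi(\lambda)}{kK}\,x^{1-\beta}z^\beta\\&\ge(1-o(1))\frac{\Psi(\lambda)}k\,\mu_{ab}.\qquad∎\end{aligned}$$

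The two algorithms together match Theorem 2.4(a), up to the constant multiplying $\lambda$.

**COROLLARY 4.4.** *There is an absolute constant $c_0>0$ such that, for all $2\le k\le K$, the better of the policies produced by Algorithms* 3.2 *and* 4.1 *has expected reward at least $(1+c_0\lambda)J^*/k$.*

*Proof.* Choose $K_0$ so that the factor $1-o(1)$ in Theorem 4.3 is at least $3/4$ for $K\ge K_0$. If $K\ge K_0$ and $\lambda\ge1$, that theorem suffices, because $3e\lambda/4\ge1+\lambda$. In every other case, (2.1) bounds $\lambda$ by an absolute constant, and Theorem 3.4 applies. ∎

## 5. Conclusions

For two decision makers with nonnegative rewards, we improved the ratio $1/k$ of [3] to $(1+\Omega(\lambda))/k$ for all $2\le k\le K$, and to $(1-o(1))\Psi(\lambda)/k$ as $K\to\infty$. Under the UGC, both the order of the gain and the asymptotic ratio are optimal. The improvement costs computation, since our algorithms are randomized and solve a semidefinite program, while that of [3] is deterministic and takes linear time. We have not determined the leading constant of the gain over $1/k$ when $\lambda\to0$, and we have not treated three or more decision makers.
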